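\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{The Query Complexity of Mastermind with Norms Close to $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a norm $N$ on $\R^n$ that is known to both players. A codemaker hides $y\in\{-k,\dots,k\}^n$, and a codebreaker must find it by asking for exact distances $N(x-y)$ from points $x$ of the same grid. Fern\'andez, Woodruff and Yasuda showed that $O(n)$ queries suffice for every $\ell_p$ norm. We study how far from $\ell_p$ query efficient recovery extends.

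For every fixed $1\le p<\infty$, $k\ge1$ and $\eps>0$, we construct a norm within a factor $1+\eps$ of $\ell_p$ that requires $2^{\Omega(n)}$ queries, even from adaptive randomized algorithms. For $p=1$ the norm is explicit, works for all $k$ at once, and gives the exponent $\Omega(\eps^2n/\log^2(2/\eps))$. For $p>1$, a large alphabet changes the answer: if $D<2^{1-1/p}$ and $k\ge C_{p,D}\,n^{2+1/p}$, then $O(n^2\log k)$ adaptive queries suffice for every norm within a factor $D$ of $\ell_p$. On the other hand, some norm within a constant factor of $\ell_p$ requires exponentially many queries for all $k$, and this factor is $1+O((p-1)\log\frac1{p-1})$ as $p\to1$. Finally, the hardest norm requires $2^{(1+o(1))n}$ queries when $n,k\to\infty$ and $\log\log k=o(n)$.
\end{abstract}

\section{Introduction}

In \emph{Mastermind}, a \emph{codemaker} conceals a row of colored pegs. A \emph{codebreaker} proposes rows, is told how close each one is, and tries to identify the concealed row quickly. Knuth \cite{Knu77} analyzed the commercial game, and Chv\'atal \cite{Chv83} studied its asymptotics with many positions and colors. See \cite{MS20} for later developments.

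Black peg feedback is a Hamming distance, and other distances give other games. Fern\'andez, Woodruff and Yasuda \cite{FWY19} considered the game in which the secret $y$ and the queries $x$ lie in $\{-k,\dots,k\}^n$ and the answer is $\norm{x-y}_p$. They found two very different behaviors. With exact answers, $O(n)$ queries suffice for all $p$ and $k$. If $p<\infty$ and an adversary may multiply each answer by $1\pm\eps$, then exponentially many queries are needed.

Their adversary reports essentially the average distance from $x$ to the grid, and nothing requires these reports to be distances to $y$ in any norm. One might therefore hope that the algorithms extend to all norms close to $\ell_p$, provided that the norm is announced in advance and the answers are exact. We show that this fails on every fixed alphabet for every $p<\infty$. On large alphabets, a polynomial bound does extend to nearby norms, exactly when $p>1$.

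\subsection{Previous work}

For constant $1\le p<\infty$, the algorithm of \cite{FWY19} is nonadaptive and makes $O(\min\{n,n\log(2k)/\log n\})$ queries, which is optimal for integer $p$. It extends to many separable distances, and a different algorithm handles $\ell_\infty$ with $O(n)$ queries. Jiang and Polyanskii \cite{JP19} obtained sharp nonadaptive bounds for a large class of integer valued separable distances on a fixed alphabet. For fixed $k$, the noisy lower bound \cite[Theorem 4.3]{FWY19} is $\exp(\Omega(\eps^2n))$.\footnote{The exponent is stated there as $\eps^2\Theta(k^pn)$. The factor $k^p$ cannot persist as $k$ grows, since querying all $(2k+1)^n$ points finds $y$ whenever $\eps<1$.}

Hu, Li, Woodruff, Zhang and Zhang \cite{HLW23} began the study of nonseparable distances. They treat the edit, dynamic time warping and Fr\'echet distances, and give a coordinate descent algorithm with polynomially many queries for distances that always admit a sufficient local improvement.

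Exponential lower bounds are known in several neighboring models. One is the recovery of many secrets from nearest neighbor queries \cite{PW24}, where Black and So \cite{BS26} relate the complexity on worst case domains to the kissing number of the norm. Another is convex and quasiconvex minimization over the integers \cite{CGM18,BJKM23}, where the objective is an unknown member of a large class. In our setting there is one secret, the domain is the full grid, and the objective is a translate of one known norm. We know of no earlier superpolynomial lower bound in this setting.

\subsection{Our contributions}

Let $q$ be the conjugate exponent, so that $1/p+1/q=1$. The following table lists our results. The lower bounds hold for adaptive randomized algorithms, and the upper bounds are achieved by adaptive deterministic algorithms.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
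\hline
Norm & Alphabet & Queries & Theorem\\
\hline
some norm within $1+\eps$ of $\ell_p$, $1<p<\infty$ & fixed $k$ & $\ge2^{\Omega_{p,k,\eps}(n)}$ & \ref{thm:lb-p}\\
some norm within $1+\eps$ of $\ell_1$ & all $k$ & $\ge2^{\Omega(\eps^2n/\log^2(2/\eps))}$ & \ref{thm:lb-1}\\
every norm within $D<2^{1/q}$ of $\ell_p$, $p>1$ & $k\ge C_{p,D}\,n^{2+1/p}$ & $O(n^2\log k)$ & \ref{thm:alg-p}\\
some norm within $(2q)^{O(1/q)}$ of $\ell_p$, $p>1$ & all $k$ & $\ge2^{\Omega(n/q^2)}$ & \ref{thm:lb-const}\\
every norm & all $k$ & $O(2^nn\log(2k))$ & \ref{thm:alg-all}\\
some norm & all $k$ & $\ge2^{(1-O(\log(2k)/k))n-2}$ & \ref{thm:lb-all}\\
\hline
\end{tabular}
\end{center}

The first two rows are our main lower bounds. Exact answers in a nearby norm are in particular noisy $\ell_p$ answers. So the exponential hardness of the noisy game survives when the noise is a fixed, public function of $x-y$ that preserves the norm axioms. For $p=1$ we lose only a factor $\log^2(2/\eps)$ from the exponent $\eps^2n$, and the bound is already superpolynomial for $\eps=(\log^2n)/\sqrt n$.

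The first and third rows show that for $1<p<\infty$, enlarging the alphabet brings the worst case complexity near $\ell_p$ down from exponential to polynomial. To describe large alphabets, let $D_p$ be the supremum of all $D$ such that $\mathrm{poly}(n,\log k)$ queries suffice for every norm within a factor $D$ of $\ell_p$, once $k$ exceeds some polynomial in $n$. Rows two to four give
\[
D_1=1,\qquad\qquad 2^{1/q}\le D_p\le(2q)^{O(1/q)}\quad(1<p\le\infty).
\]
This determines $\log D_p$ up to a factor $O(\log(2q))$.

Our main technique is to write the norm as a maximum of linear functionals $G$, each of which satisfies a constraint $\ip{G,y}\ge-\beta$ for all candidate secrets $y$. Then $\ip{G,x-y}\le\ip{G,x}+\beta$, which bounds the answer by a function of $x$ alone. We design the family so that the best functional for a grid point $x$ is far from unique. For almost every secret, one of the tied functionals makes the constraint tight. The answer then equals the bound and does not depend on the secret.

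We leave open the exact value of $D_p$ for $p>1$, and the complexity near $\ell_p$ for $1<p<\infty$ when $k$ grows more slowly than $n^{2+1/p}$. We count only queries, and the algorithms of Theorems \ref{thm:alg-all} and \ref{thm:alg-p} are not claimed to run in polynomial time.

\section{Preliminaries}

\subsection{Notation}

Distances are invariant under translation, so we take the grid to be $X=\{0,1,\dots,2k\}^n$, with $k\ge1$. We write $v=v^+-v^-$ for the decomposition into positive and negative parts, and $\one$ for the all ones vector. A \emph{subgradient} of a convex function $f$ at $v$ is a vector $g$ with $f(v+u)\ge f(v)+g\cdot u$ for all $u$.

\begin{dfn}[Query complexity]
$Q(N,k)$ is the least $s$ for which some adaptive randomized algorithm, which may depend on $N$, outputs every $y\in X$ with probability at least $2/3$ after at most $s$ queries $N(x-y)$ with $x\in X$.
\end{dfn}

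\begin{dfn}[Closeness to $\ell_p$]
A norm $N$ is \emph{within a factor $D$ of $\ell_p$} if, after multiplying $N$ by a positive scalar, $\norm v_p\le N(v)\le D\norm v_p$ for all $v\in\R^n$.
\end{dfn}

\subsection{Standard tools}

The following theorem of Petty rests on work of Danzer and Gr\"unbaum \cite{DG62}.

\begin{thm}[Equilateral sets, \cite{Pet71}]\label{thm:petty}
In any norm on $\R^n$, a set whose pairwise distances are all equal has at most $2^n$ points.
\end{thm}

We use two tail bounds. If $Z$ is a sum of independent indicators and $\rho\ge6\,\E Z$, then $\Pr(Z\ge\rho)\le2^{-\rho}$ \cite[Theorem 4.4]{MU05}. If $Z$ is the intersection size of a fixed subset of $[n]$ with a uniformly random subset of a given size, then $\Pr(|Z-\E Z|\ge\xi n)\le2e^{-2\xi^2n}$ \cite{Hoe63}.

All of our lower bounds end with the next argument, which is also used for the noisy game in \cite{FWY19}.

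\begin{lem}[Predictable answers]\label{lem:predict}
Let $y\in X$ be random and take each value with probability at most $1/6$. Suppose that $m:X\to\R$ satisfies $\Pr(N(x-y)\ne m(x))\le\delta$ for every $x\in X$. Then $Q(N,k)\ge1/(2\delta)$.
\end{lem}
\begin{proof}
Fix the coins of an $s$-query algorithm so that it succeeds on $y$ with probability at least $2/3$. Feeding it the answers $m(x)$ produces a fixed list of at most $s$ queries and at most one output. The true run departs from this run with probability at most $s\delta$. Hence $2/3\le s\delta+1/6$.
\end{proof}

\section{Algorithms}

We first give two short algorithms that delimit the possible lower bounds. We then treat norms close to $\ell_p$ on a large alphabet.

\subsection{Algorithms for sign invariant norms and for arbitrary norms}

A hard norm has to be sensitive to the signs of the coordinates, because otherwise a local search of the kind used in \cite{HLW23} succeeds.

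\begin{thm}[Algorithm for sign invariant norms]
If $N(v)$ depends only on $|v_1|,\dots,|v_n|$, then $O(n^2\log(2k))$ queries suffice.
\end{thm}
\begin{proof}
Maintain integer intervals $I_i\ni y_i$. Let $x_i$ be a median of $I_i$, chosen in $\{1,\dots,2k-1\}$ if $|I_i|>1$. Query $x$, and also $x\pm e_i$ for every $i$ with $|I_i|>1$. Put $v=x-y$, and stop if $N(v)=0$.

The norm is nondecreasing in each $|v_i|$. So an inequality $N(v+se_i)>N(v-se_i)$ with $s=\pm1$ certifies that $sv_i>0$, which halves $I_i$. Some such inequality holds. Indeed, a subgradient $g$ at $v$ has $g\cdot v=N(v)>0$, so $g_iv_i>0$ for some $i$. Then $|I_i|>1$, and for $s=\operatorname{sign}v_i$ we have $N(v+se_i)\ge N(v)+|g_i|>N(v-se_i)$. There are thus at most $n\log_2(2k+1)+1$ rounds.
\end{proof}

The remaining algorithms follow Knuth's greedy rule \cite{Knu77}. They maintain the set $S$ of secrets consistent with the answers so far, and choose a query that minimizes the largest possible next value of $|S|$.

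\begin{thm}[Algorithm for arbitrary norms]\label{thm:alg-all}
For every norm on $\R^n$, $\lceil(2^n+2)\,n\ln(2k+1)\rceil$ queries suffice.
\end{thm}
\begin{proof}
Suppose that $|S|\ge2$. For $x\in S$, let $m(x)$ be a most frequent value of $N(x-y)$ over $y\in S\setminus\{x\}$, and let $B(x)=\{y\in S:N(x-y)\ne m(x)\}$. Note that $x\in B(x)$. Put $\delta=\max_x|B(x)|/|S|$. Querying a maximizer leaves at most $(1-\delta)|S|$ candidates, so it suffices to show that $\delta\ge1/(2^n+2)$.

At least $(1-2\delta)|S|^2$ ordered pairs satisfy $y\notin B(x)$ and $x\notin B(y)$, and all of them have $m(x)=m(y)$. Hence $m$ is constant on a set of at least $(1-2\delta)|S|$ points. Repeatedly pick a point $x$ of this set and delete $B(x)$. This gives at least $(1-2\delta)/\delta$ points with equal pairwise distances, and Theorem \ref{thm:petty} finishes the proof.
\end{proof}

\subsection{Algorithm for norms close to $\ell_p$ on a large alphabet}

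\begin{thm}[Algorithm near $\ell_p$]\label{thm:alg-p}
Let $1<p\le\infty$, let $1\le D<2^{1/q}$, and let $k\ge4000\,n^{2+1/p}/(2^{1/q}-D)$. For every norm within a factor $D$ of $\ell_p$, $O(n^2\log k)$ queries suffice.
\end{thm}
\begin{proof}
Scale so that $\norm v_p\le N(v)\le D\norm v_p\le2\norm v_p$. Say that $x$ \emph{separates} $y$ and $y'$ if $N(x-y)\ne N(x-y')$. Let $\delta$ be the largest probability with which a query separates two independent uniform elements of $S$. We show that $\delta\ge1/(500n)$ whenever $|S|\ge2$. The best query then leaves at most $\sqrt{1-\delta}\,|S|$ candidates, and the theorem follows.

If $|S|\le4$, any member of $S$ is a good enough query. Suppose for a contradiction that $|S|>4$ and $\delta<1/(500n)$.

\paragraph{Half of the candidates lie in a small cube.}
Let $L=\lceil16n^{1/q}\rceil$, let $b$ be uniform in $\{0,\dots,L-1\}^n$, and define the convex functions $H_y(z)=\E_bN(z+b-y)$. They satisfy
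\begin{equation}\label{eq:smooth}
|H_y(z)-N(z-y)|\le2Ln^{1/p}\le34n,\qquad H_y(z+e_i)-2H_y(z)+H_y(z-e_i)\le4/L,
\end{equation}
where the second bound comes from telescoping over $b_i$.

Let $z$ minimize $\sum_{y\in S}H_y$ on $Z=\{0,\dots,2k-L+1\}^n$. Call $e\in\{\pm e_1,\dots,\pm e_n\}$ \emph{allowed} if $z+e\in Z$, and put $\Delta_y(e)=H_y(z+e)-H_y(z)$. For allowed $e$ we have $\E_y\Delta_y(e)\ge0$. The difference $\Delta_y(e)-\Delta_{y'}(e)$ is an average over $b$ of terms of absolute value at most $4$. Such a term vanishes unless one of the queries $z+b$ and $z+e+b$ separates $y$ and $y'$. Therefore
\[
\E_y\,\Delta_y(e)^-\le\E_{y,y'}|\Delta_y(e)-\Delta_{y'}(e)|\le8\delta.
\]
By Markov's inequality, there is a set $S_1$ of at least half of the candidates on which $\sum_{e\text{ allowed}}\Delta_y(e)^-\le32n\delta\le1/4$.

Fix $y\in S_1$ and a subgradient $g$ of $H_y$ at $z$. Then $\norm g_q\le2$, and $g\cdot e\ge H_y(z)-H_y(z-e)\ge\Delta_y(e)-4/L$. If the step from $z$ toward $y$ in coordinate $i$ is not allowed, then $|y_i-z_i|<L$. Treating those coordinates by H\"older's inequality, we get
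\[
g\cdot(y-z)\ge-\frac4L\norm{y-z}_1-\frac14\norm{y-z}_\infty-2Ln^{1/p}\ge-\frac12\norm{y-z}_p-34n.
\]
By \eqref{eq:smooth}, we also have $g\cdot(y-z)\le H_y(y)-H_y(z)\le68n-\norm{y-z}_p$. Hence $\norm{y-z}_\infty\le R:=204n$ for all $y\in S_1$. By reflecting coordinates of both the grid and the norm, we may assume that $z_i\le k$ for all $i$.

\paragraph{A direction in which the norm increases.}
Choose an affine subspace $W$ that maximizes $|S_1\cap W|\,2^{-(\dim W)/n}$, and let $S_2=S_1\cap W$. Comparison with $\R^n$ gives $|S_2|\ge|S|/4>1$. Also, each proper affine subspace of $W$ contains at most a fraction $2^{-1/n}\le1-1/(2n)$ of $S_2$.

Take $u$ parallel to $W$ with $\norm u_\infty=k/2$, and choose its sign so that $\norm{u^+}_p\ge\norm{u^-}_p$. Then $\norm{u^+}_p\ge2^{1/q}\norm u_p/2$, whereas $\norm{u^+-u/2}_p=\norm u_p/2$. Let $V=\lceil u^+\rceil+\{0,\dots,nR-1\}^n$. For every $v\in V$,
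\[
N(v)-N(v-u/2)\ge(2^{1/q}-D)\frac k4-4nR\cdot n^{1/p}>0.
\]
So a subgradient $g_v$ of $N$ at $v$ satisfies $g_v\cdot u>0$, and $y\mapsto g_v\cdot y$ is not constant on $W$.

\paragraph{A separating query.}
For each $v\in V$, the choice of $W$ and symmetry show that at least $|S_2|^2/(4n)$ ordered pairs from $S_2$ satisfy $g_v\cdot(y-y')>0$. For such a pair, $N(v+y-y')>N(v)$, so $x=v+y$ separates $y$ and $y'$. This point lies in $X$, because $0\le x_i\le3k/2+nR+R\le2k$.

We have found at least $|V||S_2|^2/(4n)$ distinct separating triples $(x,y,y')$. They involve at most $(nR+2R)^n\le e^2|V|$ points $x$. Some query therefore separates at least $|S_2|^2/(4e^2n)>|S|^2/(500n)$ ordered pairs, a contradiction.
\end{proof}

\section{Lower Bounds}

We begin with a short example that matches the base of the exponential in Theorem \ref{thm:alg-all}. We then construct hard norms near $\ell_1$, and finally near every $\ell_p$ with $p<\infty$.

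\subsection{Lower bound for arbitrary norms}

\begin{thm}[Lower bound for arbitrary norms]\label{thm:lb-all}
Let $n\ge6$, and let $h\ge1$ be the number of primes in $(k,2k]$. There is a norm on $\R^n$ with $Q(N,k)\ge2^{\,n-\lceil n/(h+1)\rceil-1}$.
\end{thm}
\begin{proof}
Split the coordinates into $\lceil n/(h+1)\rceil$ blocks of size at most $h+1$. In each block $I$, single out one coordinate $i_0$, and assign distinct primes $\pi_i\in(k,2k]$ to the others. Put $f_I(v)=v_{i_0}-\sum_{i\in I\setminus\{i_0\}}v_i/\pi_i$. With $\Pi$ the product of all primes in $(k,2k]$, define the norm
\[
N(v)=\max\Bigl\{\max_i|v_i|/\pi_i,\ \ 2\Pi\max_I|f_I(v)|\Bigr\},
\]
where $i$ ranges over the coordinates that received a prime.

Let $T$ be the set of grid points at which every $f_I$ vanishes. For $x\in T$, integrality forces $\pi_i\mid x_i$, so $x_i\in\{0,\pi_i\}$. Since $h\le k$, each such choice extends to exactly one point of $T$. Thus $|T|=2^{n-\lceil n/(h+1)\rceil}\ge8$.

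Let $y$ be uniform in $T$. If $x\notin T$, the second term of $N(x-y)$ is at least $2$ and independent of $y$, while the first is less than $2$. If $x\in T\setminus\{y\}$, then $N(x-y)=1$. Apply Lemma \ref{lem:predict} with $\delta=1/|T|$.
\end{proof}

Since $h=\Theta(k/\log(2k))$, Theorems \ref{thm:alg-all} and \ref{thm:lb-all} give $\max_NQ(N,k)=2^{(1+o(1))n}$ when $n,k\to\infty$ and $\log\log k=o(n)$.

\subsection{Lower bound for norms close to $\ell_1$}

\begin{thm}[Lower bound near $\ell_1$]\label{thm:lb-1}
There is an absolute constant $c>0$ such that for every $n$ and $0<\eps\le1$, some norm $N$ on $\R^n$ within a factor $1+\eps$ of $\ell_1$ satisfies
\[
Q(N,k)\ge c\cdot2^{\,c\eps^2n/\log^2(2/\eps)}\qquad\text{for all }k\ge1.
\]
\end{thm}

\paragraph{Construction.}
Let $0<\lambda\le1/8$, $b=\lceil18/\lambda\rceil$ and $t=\lfloor n/b\rfloor$. Assume that $t\ge1/\lambda$, and put $r=\lceil\lambda t\rceil\le2\lambda t\le t/4$. Split the coordinates into $t$ blocks with sizes between $b$ and $2b$. Write $v_{[l]}$ for the restriction of $v$ to block $l$, and $\sigma_l(v)$ for the sum of its entries. For $a+c\le t$, let
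\[
T_{a,c}(v)=\max_{A,B}\Bigl(\sum_{l\in A}\sigma_l(v)-\sum_{l\in B}\sigma_l(v)+\sum_{l\notin A\cup B}\norm{v_{[l]}}_1\Bigr),
\]
where $A,B\subseteq[t]$ are disjoint, $|A|=a$ and $|B|=c$. Put $H=\lceil\log_2(1/\lambda)\rceil$ and $a_h=\min\{2^hr,t-r\}$, so that $a_0=r$ and $a_H=t-r$. Define
\begin{equation}\label{eq:N1}
N_\lambda(v)=\max_{0\le h\le H}\ \max\Bigl\{T_{a_h,r}(v)+h\lambda\sum_iv_i,\ \ T_{r,a_h}(v)-h\lambda\sum_iv_i\Bigr\}.
\end{equation}
This is a maximum of linear functionals. It is even, because $T_{a,c}(-v)=T_{c,a}(v)$. Averaging over random $A$ and $B$ gives $T_{r,r}(v)\ge(1-2r/t)\norm v_1$. So $N_\lambda$ is a norm, and
\begin{equation}\label{eq:dist1}
(1-4\lambda)\norm v_1\le N_\lambda(v)\le(1+H\lambda)\norm v_1.
\end{equation}

The secret $y\in\{0,1\}^n$ has one entry $1$ in each block, placed uniformly and independently. A query $x$ \emph{hits} a block if $x_i\ge1$ at the position of that entry. Let $o(x,y)$ be the number of blocks that are hit. Then $\norm{x-y}_1=\norm x_1+t-2o(x,y)$, so $o(x,y)$ is the quantity that we must hide. Call $(x,y)$ \emph{good} if
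\[
o(x,y)\le\rho(x):=\max\{r,\ \lambda(\norm x_1-t)/2\}.
\]

\begin{lem}[Hiding the hits]\label{lem:hits}
There is a function $m$ such that $N_\lambda(x-y)=m(x)$ for all good pairs. For each $x\in X$, the pair $(x,y)$ is good with probability at least $1-2^{-r}$.
\end{lem}
\begin{proof}
Put $j_l=\sigma_l(x)$. In $T_{a,c}(x-y)$, block $l$ contributes $j_l-1$ if it is in $A$, and $1-j_l$ if it is in $B$. Any other block contributes $j_l-1$ if it is hit, and $j_l+1$ if not. The total is
\[
\norm x_1+t-2a-2\sum_{l\in B}j_l-2\cdot\#\{\text{hit blocks outside }A\cup B\}.
\]
Let $w_c$ be the sum of the $c$ smallest $j_l$. It follows that
\begin{equation}\label{eq:T}
T_{a,c}(x-y)\le\norm x_1+t-2a-2w_c,\quad\text{with equality if }o(x,y)\le a\text{ or }a+c=t.
\end{equation}
For equality, let $B$ consist of $c$ blocks with smallest $j_l$, and let $A$ cover all other hit blocks.

The terms of \eqref{eq:N1} at $x-y$ are thus bounded by
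\begin{align*}
U_h^+&=\norm x_1+t-2a_h-2w_r+h\lambda(\norm x_1-t),\\
U_h^-&=\norm x_1+t-2r-2w_{a_h}-h\lambda(\norm x_1-t).
\end{align*}
Let $m(x)$ be the largest of these numbers, and suppose that $(x,y)$ is good. If $\norm x_1\le t$, then $o(x,y)\le r$ and every bound is attained. If $\norm x_1>t$, then $U_h^-\le U_0^+$ for all $h$, so $m(x)=U_h^+$ for some $h$. If $h=H$, this bound is attained because $a_H+r=t$. Otherwise,
\[
0\ge U_{h+1}^+-U_h^+\ge\lambda(\norm x_1-t)-2a_h.
\]
Hence $a_h\ge\rho(x)\ge o(x,y)$, and the bound is again attained.

Finally, $\lambda\norm x_1=\lambda t+\lambda(\norm x_1-t)\le3\rho(x)$. So $\E\,o(x,y)\le\norm x_1/b\le\rho(x)/6$. The blocks are independent, so the pair fails to be good with probability at most $2^{-\rho(x)}\le2^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb-1}]
Let $\lambda$ be a small constant multiple of $\eps/\log(2/\eps)$. By \eqref{eq:dist1}, $N_\lambda$ is within a factor $1+\eps$ of $\ell_1$. Lemmas \ref{lem:predict} and \ref{lem:hits} give $Q(N_\lambda,k)\ge2^{r-1}$, where $r=\Omega(\lambda^2n)$. If the assumption $t\ge1/\lambda$ fails, then $\lambda^2n=O(1)$ and the claim is trivial.
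\end{proof}

\subsubsection{Application to $\ell_p$ on all alphabets}

\begin{thm}[Lower bound at constant distance from $\ell_p$]\label{thm:lb-const}
There are absolute constants $C,c>0$ such that for every $n$ and $1<p\le\infty$, some norm $N$ on $\R^n$ within a factor $(2q)^{C/q}$ of $\ell_p$ satisfies $Q(N,k)\ge c\cdot2^{cn/q^2}$ for all $k\ge1$.
\end{thm}
\begin{proof}
Use the construction above with $\lambda=1/(8q)$. As before, we may assume that $t\ge1/\lambda$. Put $N'=N_\lambda/(1-4\lambda)$, so that $\norm v_1\le N'(v)\le D'\norm v_1$ with $D'=1+O(\log(2q)/q)$. Let $\alpha=t^{-1/q}$, and define
\begin{align*}
\Theta(v)&=\alpha N'(v)+\max\Bigl\{\sum_lw_l|\sigma_l(v)|:\ w\in\R^t_{\ge0},\ \norm{w+\alpha\one}_q\le2^{1/q}\Bigr\},\\
N(v)&=\max\{\norm v_p,\ (1+4/q)\,\Theta(v)\}.
\end{align*}
H\"older's inequality gives $\Theta(v)\le D'\max_w\sum_l(w_l+\alpha)\norm{v_{[l]}}_1\le D'(4b)^{1/q}\norm v_p$. As $b=O(q)$, the norm $N$ is within a factor $(2q)^{O(1/q)}$ of $\ell_p$.

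Let $(x,y)$ be good and put $v=x-y$. Since $\sigma_l(v)=\sigma_l(x)-1$, Lemma \ref{lem:hits} shows that $\Theta(v)$ depends only on $x$. By Lemma \ref{lem:predict}, it now suffices to prove that $\norm v_p\le(1+4/q)\Theta(v)$.

Each difference $\norm{v_{[l]}}_1-|\sigma_l(v)|$ is $0$ or $2$. Let $d$ be the number of blocks where it is $2$. By Young's inequality,
\[
\norm v_p\le\norm{\sigma(v)}_p+2d^{1/p}\le\norm{\sigma(v)}_p+2\alpha d+(2/q)\,t^{1/p}.
\]
Choose $w^*\ge0$ with $\norm{w^*}_q=1$ and $\sum_lw_l^*|\sigma_l(v)|=\norm{\sigma(v)}_p$. The vector $w=(w^*-\alpha\one)^+$ is feasible, and it shows that $\Theta(v)\ge\norm{\sigma(v)}_p+2\alpha d$. Moreover, $\norm v_1\ge\norm x_1+t-2\rho(x)\ge t/2$, so $\Theta(v)\ge t^{1/p}/2$. These two bounds give the required inequality.
\end{proof}

\subsection{Lower bound for norms close to $\ell_p$ on a fixed alphabet}

\begin{thm}[Lower bound near $\ell_p$]\label{thm:lb-p}
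For every $1<p<\infty$, $k\ge1$ and $\eps>0$, there is $c>0$ such that for all sufficiently large $n$, some norm $N$ on $\R^n$ within a factor $1+\eps$ of $\ell_p$ satisfies $Q(N,k)\ge2^{cn}$.
\end{thm}

Theorem \ref{thm:alg-p} shows that this cannot hold uniformly in $k$ when $\eps$ is small. The assumption $p<\infty$ is also necessary. If $N$ is within a factor $1+\eps$ of $\ell_\infty$ and $\eps<1/(2k)$, then rounding the rescaled answers down recovers the $\ell_\infty$ distances, and $O(n)$ queries suffice.

The secrets will form a sparse code. We build two kinds of functionals. The first kind handles queries of size comparable to the secret, and places adjustable weight on the zeros of the query. The second kind handles all larger queries, which may have no zeros. A query takes only $2k+1$ values, so it has large level sets. Weight can be moved inside a level set without changing the value of a functional on the query.

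\subsubsection{Parameters and secrets}

In this subsection, inner products and norms are normalized: $\ip{u,v}=\frac1n\sum_iu_iv_i$ and $\norm v_r^r=\frac1n\sum_i|v_i|^r$. This only rescales $\ell_p$. We write $\bar v=\ip{\one,v}$, identify sets with their indicator vectors, and write $\mu(W)=|W|/n$. Inequalities between vectors are coordinatewise.

Choose $0<\eta\le1/20$ such that $(1+10\eta)/(1-4\eta)\le1+\eps$ and $\theta:=1-\eta>2^{-1/q}$. Put
\[
\kappa=\frac1{8k},\qquad J=16k,\qquad\rho=\frac\eta{2k}\Bigl(\frac{\eta^2}4\Bigr)^q.
\]
Next we choose scales $1=s_0>s_1>\dots>s_{J+1}>0$, which determine
\[
A_i=\frac{\eta\,s_i^{1/p}}{J+1},\qquad\Lambda_i=1+\sum_{j\le i}\frac{A_j}{s_j},\qquad b_i=\frac{40\Lambda_is_{i+1}}{s_i}.
\]
For $i=0,\dots,J$ in turn, take $s_{i+1}$ so small that
\begin{equation}\label{eq:scales}
s_{i+1}\le10^{-5}s_i^3,\qquad A_{i+1}\le\kappa A_i/8,\qquad b_i\le\kappa A_{i+1}/8.
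\end{equation}
The last condition can be met because $p>1$.

Now let $\gamma_0>0$ be sufficiently small in terms of all of the above, and put
\[
\gamma=\lfloor\gamma_0n\rfloor/n\in[\gamma_0/2,\gamma_0],\qquad\tau=\gamma^{1/p},\qquad\Gamma=\Bigl(\frac{2k}{\eta\tau}\Bigr)^{p-1}\ge\frac\tau\gamma.
\]
Last, let $0<\xi\le\gamma_0^2/4$ be sufficiently small in terms of $\gamma_0$ and the earlier constants. Neither $\gamma_0$ nor $\xi$ depends on $n$.

Sample $\lfloor e^{\xi^2n}\rfloor$ independent uniform subsets of $[n]$ of size $\gamma n$. By Hoeffding's bound and a union bound, there is an outcome $S\subseteq\{0,1\}^n$ of this size in which
\begin{equation}\label{eq:code}
\bar y=\gamma,\qquad|\ip{y,y'}-\gamma^2|\le\xi\qquad\text{for all distinct }y,y'\in S.
\end{equation}
In particular, $\norm y_p=\tau$ and $\ip{y,y'}\le2\gamma^2$. The next lemma is the usual second moment argument behind the Johnson bound.

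\begin{lem}[Few correlated secrets]\label{lem:few}
Let $f\in\R^n$ and $\lambda>0$ satisfy $\lambda^2\ge2\xi\norm f_2^2$. At most $2\gamma\norm f_2^2/\lambda^2$ elements $y\in S$ satisfy $|\ip{f,y}-\gamma\bar f|\ge\lambda$.
\end{lem}
\begin{proof}
Suppose that $t$ elements do. Add up the corresponding vectors $y-\gamma\one$, with signs that make their inner products with $f$ positive. By Cauchy--Schwarz and \eqref{eq:code}, $t^2\lambda^2\le\norm f_2^2(t\gamma+t^2\xi)$.
\end{proof}

Whenever we apply this lemma, $\norm f_\infty$ and $1/\lambda$ are bounded by constants fixed before $\xi$, so its hypothesis holds. We say that a statement holds for \emph{almost all} $y\in S$ if the number of exceptions is at most a constant depending only on $p$, $k$ and $\eps$.

\subsubsection{Functionals for small queries}

Call $(g,h,a,c)\in\R^n\times\R^n\times[\eta,1]^2$ \emph{admissible} if $a^q+c^q\le1$ and, for all $y\in S$,
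\begin{align}
0\le g\le\Gamma,\quad\norm g_q\le a,\quad\bar g\le\tau/\eta,\quad\ip{g,y}&\le\theta a\tau+\min\{\rho\tau,\ip{h,y}\},\label{eq:g}\\
0\le h\le\Gamma,\quad\norm h_q\le c,\quad\bar h\le\tau/\eta,\quad\ip{h,y}&\le\theta c\tau+\min\{\rho\tau,\ip{g,y}\}.\label{eq:h}
\end{align}
Maximizing over this compact set, define
\[
E_*(v)=\max\,\ip{g-h,v},\qquad M_*(x)=\max\,\bigl(\ip{g-h,x}+\theta c\tau\bigr).
\]
The conditions are symmetric under exchanging $(g,a)$ and $(h,c)$, so $E_*$ is a seminorm. H\"older's inequality gives $\ip{g-h,v}\le a\norm{v^+}_p+c\norm{v^-}_p\le\norm v_p$. Together with \eqref{eq:g} and \eqref{eq:h}, this shows that for $x\in X$ and $y\in S$,
\begin{equation}\label{eq:star}
E_*(v)\le\norm v_p,\qquad E_*(x-y)\le M_*(x)\le(2k/\eta+1)\tau.
\end{equation}
Put $R(x)=(\norm x_p^p+\tau^p)^{1/p}$. Since $x,y\ge0$, we have $\norm{x-y}_p\le R(x)$.

\begin{lem}[Value on small queries]\label{lem:size}
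If $x\in X$ and $\norm x_p\le\tau/\eta$, then $M_*(x)\ge(1-4\eta)R(x)$.
\end{lem}
\begin{proof}
Choose $a_0,c_0\ge0$ with $a_0^q+c_0^q=1$ and $a_0\norm x_p+c_0\tau=R(x)$. Let $a=(1-2\eta)a_0+\eta$, $c=(1-2\eta)c_0+\eta$ and $h=0$. Take $g=\theta a(x/\norm x_p)^{p-1}$, with the power taken coordinatewise, if $\norm x_p\ge\eta\tau$. Otherwise take $g=0$.

Then $g\le\Gamma$ and $\norm g_q\le\theta a$, so $\ip{g,y}\le\theta a\tau$. As $x$ is integral, $\bar g\le\mu(\supp x)^{1/p}\le\norm x_p\le\tau/\eta$. The quadruple is therefore admissible. Its value is at least $\theta(1-2\eta)R(x)-\eta\tau\ge(1-4\eta)R(x)$.
\end{proof}

\begin{lem}[Equality on sparse queries]\label{lem:sparse}
If $x\in X$ and $\mu(\supp x)\le\eta/16$, then $E_*(x-y)=M_*(x)$ for almost all $y\in S$.
\end{lem}
\begin{proof}
Fix an admissible quadruple that attains $M_*(x)$. We first discard most of $h$. For distinct $y,y'\in S$ and small $\gamma$,
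\[
\ip{g,y+y'}\le a\norm{y+y'}_p\le a\tau(2+2^{p+1}\gamma)^{1/p}<2\theta a\tau.
\]
So at most one $y^*\in S$ satisfies $\ip{g,y^*}>\theta a\tau$. If there is none, put $y^*=0$. Choose $0\le h_0\le h$ supported on $y^*$ with $\bar h_0=\min\{\rho\tau,\ip{h,y^*}\}$. Then \eqref{eq:g} remains true if $h$ is replaced by any $h'\ge h_0$. Also
\[
\norm{h_0}_q^q\le\Gamma^{q-1}\rho\tau=2k\rho/\eta=(\eta^2/4)^q.
\]

Let $W$ be the complement of $\supp x\cup y^*$, so that $\mu(W)\ge1-\eta/8$. By Lemma \ref{lem:few}, almost all $y$ satisfy
\[
\mu(W\cap y)\ge(1-\eta/4)\gamma,\qquad\ip{g,y}\le2\gamma\le\rho\tau.
\]
The last inequality holds for small $\gamma$ because $p>1$. For such a $y$, define
\[
\alpha=\theta c\tau+\ip{g-h_0,y},\qquad h'=h_0+\alpha\,\frac{\one_{W\cap y}}{\mu(W\cap y)}.
\]
We check \eqref{eq:h} for $h'$. Since $\rho\le\eta^2/4\le\eta c/4$, we have $0<\alpha\le(1-3\eta/4)c\tau$. The new entries are thus at most $\tau/\gamma\le\Gamma$, and they lie outside the support of $h_0$. Moreover, $\overline{h'}\le2\tau\le\tau/\eta$ and
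\[
\norm{h'}_q\le\frac{\eta^2}4+\frac{1-3\eta/4}{1-\eta/4}\,c\le c.
\]
For $y'\ne y$ we have $\ip{h',y'}\le(\rho+2\gamma)\tau\le\theta c\tau$. For $y$ itself we have $\ip{h',y}=\theta c\tau+\ip{g,y}$, which is permitted because $\ip{g,y}\le\rho\tau$.

So $(g,h',a,c)$ is admissible. Since $\ip{h',x}=\ip{h_0,x}\le\ip{h,x}$, we obtain
\[
E_*(x-y)\ge\ip{g-h',x}+\theta c\tau\ge M_*(x).\qedhere
\]
\end{proof}

\subsubsection{Functionals for large queries}

Let $\mathcal H_j=\{h:0\le h\le1/s_j,\ \bar h=1\}$ and $L_j(v)=\min_{h\in\mathcal H_j}\ip{h,v}$. Thus $L_j(v)$ is the average of the lowest $s_j$ fraction of the entries of $v$. Every $h\in\mathcal H_j$ has $\norm h_q\le s_j^{-1/p}$.

For $0\le i\le J$, let $\mathcal P_i$ consist of all vectors
\[
G=g-\sum_{j<i}(A_j-A_{j+1})h_j-A_ih_i-\kappa(A_1+\dots+A_i)\one
\]
with $0\le g\le\Gamma$, $\norm g_q\le1$ and $h_j\in\mathcal H_j$. They satisfy $-\Lambda_i\le G\le\Gamma$, $\bar G\le1$ and $\norm{G-g}_q\le2\eta$. The functions $F_i(v)=\max_{G\in\mathcal P_i}\ip{G,v}$ obey
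\begin{equation}\label{eq:F}
F_i(v)-F_{i-1}(v)=A_i\bigl(L_{i-1}(v)-L_i(v)-\kappa\bar v\bigr).
\end{equation}
This identity will let us select a scale at which the query has a large level set. To supply the movable weight, put
\[
\mathcal K_i=\bigl\{G-b_ih:\ G\in\mathcal P_i,\ h\in\mathcal H_{i+1},\ \ip{G-b_ih,y}\ge-3\Lambda_i\gamma\text{ for all }y\in S\bigr\},
\]
and define
\[
E_i(v)=\max_{K\in\mathcal K_i}\ip{K,v},\qquad M_i(x)=E_i(x)+3\Lambda_i\gamma.
\]
By \eqref{eq:scales}, $\norm{b_ih}_q\le\eta$ for $h\in\mathcal H_{i+1}$. In particular $b_i\le\eta$, so the choice $h=\one$ is feasible for every $G\in\mathcal P_i$. For $v\in\R^n$, $x\in X$ and $y\in S$, it follows that
\begin{gather}
E_i(v)\le\norm{v^+}_p+3\eta\norm v_p,\qquad E_i(x-y)\le M_i(x),\label{eq:Eup}\\
F_i(x)-b_i\bar x\le E_i(x)\le F_i(x),\label{eq:EF}\\
E_i(x)\ge(1-3\eta)\norm x_p\quad\text{if }\norm x_p\ge\eta\tau.\label{eq:Elow}
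\end{gather}
For the last bound, take $g=(x/\norm x_p)^{p-1}\le\Gamma$.

Say that $x$ is \emph{flat at scale $i$} if some integer $l$ satisfies
\[
\mu(\{x<l\})\le s_{i+1}/2\qquad\text{and}\qquad\mu(\{x=l\})\ge s_i/2.
\]

\begin{lem}[Equality on flat queries]\label{lem:flat}
If $x\in X$ is flat at scale $i$, then $E_i(x-y)=M_i(x)$ for almost all $y\in S$.
\end{lem}
\begin{proof}
Write $s,s',b,\Lambda$ for $s_i,s_{i+1},b_i,\Lambda_i$. Let $G-bh\in\mathcal K_i$ attain $E_i(x)$. Let $h_0$ be the restriction of $h$ to $\{x<l\}$, so that $\bar h_0\le1/2$. We will move the rest of $h$ into $\{x=l\}$.

Call $y'\in S$ \emph{heavy} if $\ip{bh_0,y'}\ge\Lambda\gamma$. Apply Lemma \ref{lem:few} with $f=bh_0$ and $\lambda=\Lambda\gamma/2$. Since $\bar f\le\Lambda/2$ and $\norm f_2^2\le b^2/s'$, there are at most $8b^2/(s'\Lambda^2\gamma)$ heavy elements. Their union $U$ satisfies
\[
\mu(U)\le\frac{8b^2}{s'\Lambda^2}=\frac{12800\,s'}{s^2}\le\frac s4.
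\]
Hence $W=\{x=l\}\setminus U$ has $\mu(W)\ge s/4$.

By Lemma \ref{lem:few}, almost all $y$ satisfy $\mu(W\cap y)\ge\gamma s/8$ and $\ip{G,y}\le2\gamma$. Fix such a $y$. It meets $W$, so it is not heavy. Define $\alpha$ by
\[
b\alpha=3\Lambda\gamma+\ip{G-bh_0,y}.
\]
Then $0<b\alpha\le5\Lambda\gamma$. For small $\gamma$, we therefore have $\alpha\le1/2$ and $\mu(W\setminus y)\ge s/8$. Put
\[
h'=h_0+\alpha\,\frac{\one_{W\cap y}}{\mu(W\cap y)}+(1-\bar h_0-\alpha)\,\frac{\one_{W\setminus y}}{\mu(W\setminus y)}.
\]
The entries on $W\cap y$ are at most $40\Lambda/(bs)=1/s'$, and those on $W\setminus y$ are at most $8/s\le1/s'$. So $h'\in\mathcal H_{i+1}$.

We check the constraints of $\mathcal K_i$. By construction, $\ip{G-bh',y}=-3\Lambda\gamma$. On a heavy $y'$ we have $h'\le h$, so its constraint still holds. Any other $y'\ne y$ satisfies $\ip{G-bh_0,y'}\ge-2\Lambda\gamma$ and
\[
b\ip{h'-h_0,y'}\le b\Bigl(\frac{2\gamma^2}{s'}+\frac{8\gamma}s\Bigr)=\Lambda\gamma\Bigl(\frac{80\gamma}s+\frac{320s'}{s^2}\Bigr)\le\Lambda\gamma.
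\]
Thus $G-bh'\in\mathcal K_i$. We only moved weight from $\{x\ge l\}$ to $\{x=l\}$, so $\ip{h',x}\le\ip{h,x}$. Consequently,
\[
E_i(x-y)\ge\ip{G-bh',x}+3\Lambda\gamma\ge M_i(x).\qedhere
\]
\end{proof}

\begin{lem}[The maximum selects a flat scale]\label{lem:select}
Let $x\in X$, and let $i\in\{0,\dots,J\}$ maximize $M_i(x)$. Then $x$ is flat at scale $i$.
\end{lem}
\begin{proof}
If at least half of the entries of $x$ vanish, then $x$ is flat at every scale, with $l=0$. Otherwise $\bar x\ge1/2$. For small $\gamma$, \eqref{eq:EF} then gives $|M_j(x)-F_j(x)|\le b_j\bar x$ for all $j$.

Put $d_j=L_{j-1}(x)-L_j(x)\ge0$, and note that $\sum_jd_j\le L_0(x)=\bar x$. For $1\le j\le i$, \eqref{eq:F} and \eqref{eq:scales} give
\[
0\le M_i(x)-M_{j-1}(x)\le A_j(d_j-\kappa\bar x)+(A_{j+1}+b_i+b_{j-1})\bar x\le A_j\bigl(d_j-\tfrac58\kappa\bar x\bigr).
\]
So $d_j\ge\frac58\kappa\bar x$ for these $j$, and hence $i\le8/(5\kappa)<J$. We may therefore compare with scale $i+1$:
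\[
0\ge M_{i+1}(x)-M_i(x)\ge A_{i+1}(d_{i+1}-\kappa\bar x)-(b_i+b_{i+1})\bar x\ge A_{i+1}\bigl(d_{i+1}-\tfrac54\kappa\bar x\bigr).
\]
Since $\bar x\le2k$, we conclude that $d_{i+1}\le5/16$.

It remains to use the integrality of $x$. Write $s=s_i$ and $s'=s_{i+1}\le s/4$. Let $x^*(u)=\min\{l:\mu(\{x\le l\})\ge u\}$ be the increasing rearrangement of $x$. Then
\[
d_{i+1}=\int_0^1\bigl(x^*(su)-x^*(s'u)\bigr)\,du.
\]
Take $l=x^*(s'/2)$ and $w=\mu(\{x\le l\})$. We have $\mu(\{x<l\})<s'/2\le w$. Suppose that $\mu(\{x=l\})<s/2$, so that $w<5s/8$. The integrand is nonnegative, and it is at least $1$ for $w/s<u\le\min\{1,w/s'\}$. If $w\ge s'$, this interval has length $1-w/s>3/8$. If $w<s'$, it has length $(w/s')(1-s'/s)\ge3/8$. Both cases contradict $d_{i+1}\le5/16$.
\end{proof}

\subsubsection{The norm}

\begin{proof}[Proof of Theorem \ref{thm:lb-p}]
Define
\begin{align*}
N(v)&=\max\Bigl\{(1-4\eta)\norm v_p,\ \ (1+10\eta)E_*(v),\ \ \max_iE_i(v),\ \ \max_iE_i(-v)\Bigr\},\\
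m(x)&=\max\Bigl\{(1+10\eta)M_*(x),\ \ \max_iM_i(x)\Bigr\}.
\end{align*}
The function $N$ is convex, positively homogeneous and even. By \eqref{eq:star} and \eqref{eq:Eup}, it lies between $(1-4\eta)\norm v_p$ and $(1+10\eta)\norm v_p$. So it is a norm within a factor $1+\eps$ of $\ell_p$. Fix a query $x\in X$, and write $R=R(x)$.

\paragraph{The answer is at most $m(x)$ for every $y\in S$.}
The second and third terms of $N(x-y)$ are at most $m(x)$, by \eqref{eq:star} and \eqref{eq:Eup}. The first is at most $(1-4\eta)R$. Since $(y-x)^+\le y$, the fourth is at most $\tau+3\eta R$.

If $\norm x_p\le\tau/\eta$, Lemma \ref{lem:size} gives $m(x)\ge(1+10\eta)(1-4\eta)R\ge(1+3\eta)R$, which covers both terms. Otherwise $\tau\le\eta R$ and $\norm x_p\ge(1-\eta)R$. Then \eqref{eq:Elow} gives $m(x)\ge(1-4\eta)R\ge4\eta R$, which again covers both.

\paragraph{The answer equals $m(x)$ for almost all $y\in S$.}
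If $m(x)=M_i(x)$ for some $i$, this follows from Lemmas \ref{lem:select} and \ref{lem:flat}. Otherwise $m(x)=(1+10\eta)M_*(x)\le2(2k/\eta+1)\tau$. By \eqref{eq:Elow}, this forces $\norm x_p\le4(2k/\eta+1)\tau$. As $x$ is integral and $\gamma$ is small,
\[
\mu(\supp x)\le\norm x_p^p\le4^p(2k/\eta+1)^p\,\gamma\le\eta/16,
\]
and Lemma \ref{lem:sparse} applies.

Thus every query receives the answer $m(x)$ from all but $C=C(p,k,\eps)$ of the $\lfloor e^{\xi^2n}\rfloor$ secrets in $S$. Lemma \ref{lem:predict}, with $y$ uniform in $S$, gives $Q(N,k)\ge|S|/(2C)=2^{\Omega(n)}$.
\end{proof}

\end{document}
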